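# Beyond Relaxation: The Size of Exact Critics for Exponential Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic that minimizes a strongly convex loss on single transitions inherits the convergence theory of stochastic gradient descent. Jonnalagadda et al. (2026) build such a critic for the nested entropic criterion, using linear value features and an auxiliary transition model, but its limit is biased. We determine how many parameters are needed to remove the bias. Consider on-policy data from a chain with $S$ states, and suppose that $k\ge3$ features distinguish the states and represent the value exactly. In the risk-neutral case, $(k-1)^2$ parameters suffice for every $S$. For every nonzero risk parameter, we prove that any smooth loss whose nondegenerate minimizer determines the value needs at least $\frac12(k-1)(S-1)$ parameters. A quadratic loss with $(k-1)(S-1)$ parameters is locally exact. This count is asymptotically optimal for generic features with $k=o(S)$, and also in the tabular case, where it is the dimension of the whole model. Thus three features already require about $2S$ parameters, and on an infinite state space no finite number suffices.

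## 1 Introduction

Function approximation is meant to make the size of a critic independent of the size of the state space. For expected return, this goal is compatible with loss minimization. The moments used by least-squares temporal-difference (TD) learning minimize a quadratic loss, and they determine any value function in the span of the features (Bradtke & Barto, 1996).

Jonnalagadda et al. (2026) pursue the same goal for exponential utility. Their Relaxed-RSTD objective is an expected loss on one transition. Its parameters are value weights $\theta$ and the weights $\omega$ of a variational transition model. A sufficiently large ridge makes the objective strongly convex, and under their gradient conditions the mean-square parameter error is $O(1/t)$. Their bound on the value error also contains three terms that do not decay with $t$.

We ask whether a better loss could remove these terms. We allow any smooth loss, any auxiliary parameters, and any rule for reading the value off the minimizer. The bias can be removed, but only with a number of parameters proportional to the number of features times the number of states.

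We prove three results.

- **Linear features.** For every risk parameter $\beta\ne0$, an exact critic needs at least $\frac12(k-1)(S-1)$ parameters. For generic features it needs $(k-1)(S-1)-O(k^2+\sqrt S)$ (Theorem 1).
- **Tabular values.** Of the $(S-1)^2$ free parameters of the chain, an exact critic can save at most $2S-5$ (Theorem 2).
- **Matching critics.** A quadratic loss with $(k-1)(S-1)$ parameters is exact near any given realizable chain. It is exact on the whole class when $k=S$ or $|\beta|$ is small (Proposition 1).

## 2 Related Work

The nested criterion belongs to the Markov risk framework of Ruszczyński (2010). Mortensen & Talebi (2025) and Bahrami et al. (2026) study its tabular sample complexity. Thoppe et al. (2026) and Naskar et al. (2026) analyze tabular stochastic approximation schemes. These works concern samples and iterations, and do not bound the dimension of an objective. The closest construction to our setting is that of Jonnalagadda et al. (2026).

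Risk-neutral TD is generally not a gradient method (Barnard, 1993), although it is one on reversible chains (Ollivier, 2018). Gradients of the Bellman residual require two independent successors (Baird, 1995). Known alternatives use a saddle point (Dai et al., 2018) or pairs of transitions (Feng et al., 2019). We keep minimization and single transitions, and count the auxiliary variables they require.

This count is a local, smooth version of elicitation complexity (Lambert et al., 2008; Frongillo & Kash, 2021). Standard lower bounds use the affine subspaces contained in a level set of the target (Finocchiaro et al., 2021). In our tabular problem the level sets are themselves affine, of codimension $S-1$, so that method stops at $S-1$. Jia (2026) obtains an unbounded gap between identification and elicitation for central moments, using their polynomial structure along segments.

Our first step, Lemma 2, is a version of Osband's principle with auxiliary variables. The use of Hessian symmetry to constrain a loss also comes from that literature (Osband, 1985; Fissler & Ziegel, 2016). We further use Lyapunov–Schmidt reduction and the rank-reduction argument of Barvinok (1995) and Pataki (1998). The new step is that positivity of the Hessian produces additional symmetry conditions, whose common solution space has dimension at most two.

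## 3 Entropic Policy Evaluation

Fix a policy on $S$ states, a nonconstant reward vector $r\in\mathbb R^S$, and a discount $\gamma\in(0,1)$. Exponentials and logarithms of vectors act entrywise. For a transition matrix $P$ and $\beta\ne0$, the nested entropic value $U_P$ solves

$$
U_P=r+\frac{\gamma}{\beta}\log\big(Pe^{\beta U_P}\big). \tag{1}
$$

The right side is a $\gamma$-contraction in the sup-norm, so $U_P$ is unique and continuous in $P$. At $\beta=0$ the equation is $U_P=r+\gamma PU_P$.

The feature matrix is $\Phi=[\mathbf 1,\varphi]\in\mathbb R^{S\times k}$, where $\varphi$ has rows $\varphi(s)\in\mathbb R^{k-1}$. Fix a positive probability vector $\mu$, and define the realizable class

$$
\mathcal R=\{P:\ P>0,\ \ P\mathbf 1=\mathbf 1,\ \ \mu^\top P=\mu^\top,\ \ U_P\in\operatorname{range}\Phi\}.
$$

**Assumption 1.** The matrix $\Phi$ has rank $k$ and distinct rows, and $\mathcal R$ is nonempty.

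The last condition holds whenever $r\in\operatorname{range}\Phi$, since then $\mathbf 1\mu^\top\in\mathcal R$. Every chain in $\mathcal R$ is ergodic, and the features have no approximation error on it.

### 3.1 Exact Critics

**Definition 1.** A *critic with $d$ parameters* consists of an open set $\mathcal X\subseteq\mathbb R^d$, losses $\ell(\cdot\,;s,s')\in C^\infty(\mathcal X)$, and an arbitrary read-out $\Psi:\mathcal X\to\mathbb R^S$. Its on-policy objective is

$$
F_P(x)=\sum_{s,s'}\mu(s)P(s,s')\,\ell(x;s,s'). \tag{2}
$$

The critic is *exact* on $\mathcal O\subseteq\mathcal R$ if there is a continuous map $P\mapsto x(P)$ on $\mathcal O$ with

$$
\nabla F_P(x(P))=0,\qquad \nabla^2F_P(x(P))\succ0,\qquad \Psi(x(P))=U_P .
$$

Let $d^*$ be the least $d$ for which some critic is exact on some nonempty relatively open subset of $\mathcal R$.

The loss and the read-out may depend on $r,\mu,\Phi,\beta$ and $\gamma$. Global convexity is not required, and the open set may be arbitrarily small. A lower bound on $d^*$ therefore applies to critics that must also handle unknown rewards or stationary distributions.

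## 4 The Size of Exact Critics

### 4.1 Linear Features

Let $J$ be the least degree such that every function on the points $\varphi(1),\dots,\varphi(S)$ is the restriction of a polynomial of degree at most $J$.

**Theorem 1.** Let Assumption 1 hold, with $\beta\ne0$ and $3\le k<S$. Then

$$
d^*\ \ge\ (k-1)(S-1)-\binom k2-\min\{2(J-1),\ S-k-1\}\ \ge\ \tfrac12(k-1)(S-1).
$$

For generic features, $J$ is the least integer with $\binom{k-1+J}{J}\ge S$, so $J<\sqrt{2S}$. The bound is then $(1-o(1))(k-1)S$ whenever $k=o(S)$. The same conclusion holds for arbitrary features if also $k\to\infty$.

Section C.1 gives the proof. It considers perturbations of $P$ that leave a minimizer stationary. Each one changes the Bellman residual by a vector of exponential sums in the value weights. We sort these sums by order of vanishing and show that each order above one contributes at most two dimensions.

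### 4.2 Tabular Values

When $k=S$, these exponential sums vanish to order at most one, so the preceding count gives nothing from higher orders. We use the nonlinearity of Equation 1 in a different way.

**Theorem 2.** Let Assumption 1 hold, with $\beta\ne0$ and $k=S\ge3$. Then

$$
d^*\ \ge\ (S-1)^2-(2S-5).
$$

Here $(S-1)^2$ is the dimension of $\mathcal R$. A smaller critic would produce a signed transition matrix whose exponential Bellman equation has a complex curve of solutions. Section C.2 shows that no such curve exists, and Section C.3 completes the proof.

### 4.3 Matching Critics

**Proposition 1.** Under Assumption 1, the following can be achieved by quadratic losses with identity Hessian.

(a) For $\beta\ne0$ and any $P_0\in\mathcal R$, a critic with $(k-1)(S-1)$ parameters is exact near $P_0$.

(b) For $\beta\neq0$, a critic of the same size is exact on all of $\mathcal R$ if $k=S$, or if
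$$|\beta|(\max r-\min r)<(1-\gamma)\log(1/\gamma).$$

(c) For $\beta=0$, a critic with $(k-1)^2$ parameters is exact on all of $\mathcal R$.

Part (c) is least-squares TD, included for comparison. Section D gives the constructions.

## 5 Consequences for Relaxed-RSTD

The Relaxed-RSTD objective has the form of Equation 2, with $x=(\theta,\omega)$, read-out $\Phi\theta/\beta$, and

$$
\ell=\tfrac12\Big(\beta r(s)+\gamma\,\mathbb E_{q_\omega(\cdot\mid s)}[\Phi\theta]+\gamma\log q_\omega(s'\mid s)-(\Phi\theta)(s)\Big)^2+\tfrac\lambda2\|x\|^2 .
$$

It is smooth when the softmax logits are smooth. The next result covers this objective and any smooth redesign of its target, regularizer or auxiliary model. It also allows minimizers on the boundary.

**Corollary 1.** Let Assumption 1 hold with $\beta\ne0$. Let the parameter set be a product of closed Euclidean balls of total dimension $d<d^*$. Suppose that $\ell$ is smooth near this set, that $F_P$ is strongly convex on it for each $P\in\mathcal R$, and that $\Psi$ is continuous. Then the minimizer satisfies $\Psi(x(P))\ne U_P$ on an open dense subset of $\mathcal R$.

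On those chains, any iterates that converge to the minimizer have a value error that converges to a positive constant. Table 1 shows the sizes involved.

| Features $k$ | Sufficient at $\beta=0$ | Necessary at $\beta\ne0$ | Locally sufficient at $\beta\ne0$ |
|---|---|---|---|
| 3 | 4 | 1,909 | 1,998 |
| 20 | 361 | 18,787 | 18,981 |

*Table 1: Parameter counts from Theorem 1 and Proposition 1, for $S=1000$ and generic features.*

**Corollary 2.** Let $\beta\ne0$ and $k\ge3$. On an infinite state space, suppose that $\varphi$ takes infinitely many values which affinely span $\mathbb R^{k-1}$. Let $r$ be a nonconstant linear combination of the features. No critic with finitely many parameters is exact on all finitely supported realizable chains.

## 6 Conclusion

Every nonzero risk parameter makes the size of an exact critic grow with the state space. For $k\ge3$ we have determined this size within a factor of two. We have determined it asymptotically for generic features with $k=o(S)$ and for tabular values. Below this size, no smooth and strongly convex modification of the Relaxed-RSTD objective removes its bias.

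The bounds concern $C^\infty$ losses with nondegenerate minima. They do not restrict semi-gradient updates, saddle-point methods, or losses on several transitions. They show that the bias is nonzero but do not bound its magnitude. That magnitude remains open, as does the leading constant when $k/S$ tends to a limit in $(0,1)$.

---

## A Local Structure of an Exact Critic

Throughout Sections A–C, $\beta\ne0$ and $n=k-1\ge2$. A prime denotes a Jacobian, and $\langle A,A_1\rangle=\operatorname{tr}(A^\top A_1)$. Vector fields act on functions by differentiation.

An *arc* is a holomorphic map from a disc about $0\in\mathbb C$. We use three standard facts from complex analytic geometry (Łojasiewicz, 1991).

- **(F1)** If at most two holomorphic functions vanish at $0\in\mathbb C^m$ and $m\ge3$, their common zero set has positive dimension at $0$.
- **(F2)** An analytic set of positive dimension at a point contains a nonconstant arc centered at that point.
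- **(F3)** For a holomorphic map on an analytic set, the local dimension of the fiber through a point is upper semicontinuous in that point.

### A.1 The Realizable Class

Define

$$
\mathcal A=\{P\in\mathbb R^{S\times S}:P\mathbf 1=\mathbf 1,\ \mu^\top P=\mu^\top\},\qquad E=\{v\in\mathbb R^S:\mu^\top v=0\}.
$$

Let $\mathcal D$ be the direction space of $\mathcal A$. Matrices in $\mathcal A$ may have negative entries. Equation 2 defines $F_P$ for every real matrix $P$, and is linear in $P$.

For $u\in\mathbb R^n$, put

$$
f(u)=e^{\varphi u},\qquad c(u)=\frac{\gamma}{1-\gamma}\log\frac{\mu^\top e^{\varphi u}}{\mu^\top e^{(\varphi u-\beta r)/\gamma}},\qquad V(u)=c(u)\mathbf 1+\varphi u .
$$

For $P\in\mathcal A$, define the residual

$$
\delta_P(u)=e^{-c(u)}\Big(Pe^{V(u)}-e^{(V(u)-\beta r)/\gamma}\Big)=Pf(u)-g(u), \tag{3}
$$

where $g$ does not depend on $P$. The constant $c(u)$ is the only one that makes the residual lie in $E$. By Equation 1, a positive $P\in\mathcal A$ belongs to $\mathcal R$ exactly when $\delta_P$ has a real zero. That zero $u(P)$ is unique, and $\beta U_P=V(u(P))$.

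Since $\partial^\alpha f_s=\varphi(s)^\alpha f_s$, the vectors $f,\partial_1f,\dots,\partial_nf$ are independent at every $u$. For the same reason, the derivatives of $f$ of order at most $J$ span $\mathbb R^S$.

**Lemma 1.** The set $\mathcal R$ is a smooth manifold, and $u:\mathcal R\to\mathbb R^n$ is a submersion with $\ker du=\{D\in\mathcal D:Df(u)=0\}$. At $u=u(P)$, the map $D\mapsto Df(u)$ is onto $E$, and $\delta_P'(u)$ is injective.

*Proof.* By continuity of $U_P$, the map $P\mapsto(P,u(P))$ identifies $\mathcal R$ with the zeros of $\delta$ at which $P>0$. A constant $U_P$ would make $r$ constant, so $f(u(P))$ is nonconstant. Choose $w\perp\mathbf 1$ with $w^\top f=1$. For $v\in E$, the matrix $vw^\top\in\mathcal D$ sends $f$ to $v$. This proves surjectivity.

The zero set is therefore a manifold with tangent space $\{(D,a):Df+\delta_P'a=0\}$. The claims about $du$ follow.

Suppose that $\delta_P'a=0$, and put $\dot V=V'(u)a$. Differentiating Equation 3 gives $\dot V=\gamma\tilde P\dot V$, where
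$$\tilde P(s,s')=P(s,s')e^{V(s')}/(Pe^V)(s)$$
is stochastic. Hence $\dot V=0$, and $a=0$ because $\Phi$ has full column rank. ∎

### A.2 Normal Form

Fix a critic that is exact on a nonempty open set $\mathcal O\subseteq\mathcal R$. The implicit function theorem makes $x(P)$ smooth.

Shrink $\mathcal O$ so that this map has constant rank and its image is a submanifold. Restrict the losses to a chart of that submanifold. This preserves exactness and does not increase $d$. We may therefore assume that $x:\mathcal O\to\mathcal X$ is a surjective submersion.

Choose any $P_0\in\mathcal O$, and write
$$x_0=x(P_0),\qquad u_0=u(P_0),\qquad B=\delta_{P_0}'(u_0).$$
All statements below are local near $x_0$.

**Lemma 2.** There are a submersion $\psi:\mathcal X\to\mathbb R^n$ with $\psi(x_0)=u_0$, smooth vector fields $X_1,\dots,X_n$, and a smooth family of linear maps $H(x):E\to\mathbb R^n$ such that

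$$
X_i\psi_j=\mathbb 1\{i=j\},\qquad X_iF_P=\big(H\,\delta_P(\psi)\big)_i\quad\text{for all }P\in\mathcal A. \tag{4}
$$

The matrix $H(x_0)B$ is symmetric and positive definite.

*Proof.* Exactness makes $u(P)$ a function of $x(P)$, say $u(P)=\psi(x(P))$. A smooth local section $\sigma$ of $x(\cdot)$ shows that $\psi=u\circ\sigma$ is smooth. It is a submersion by Lemma 1.

Put $Q(x)=\nabla^2F_{\sigma(x)}(x)\succ0$. Define $X_i(x)$ as the unique vector that is $Q(x)$-orthogonal to $\ker d\psi$ and is sent by $d\psi$ to the $i$th coordinate vector.

Let $D\in\mathcal D$ satisfy $Df(\psi(x))=0$. By Lemma 1, $D$ is tangent to $\mathcal R$ at $\sigma(x)$, and $dx(D)\in\ker d\psi$. Differentiating $\nabla F_P(x(P))=0$ gives
$$\nabla F_D(x)=-Q(x)\,dx(D).$$
Hence $X_iF_D(x)=0$. We also have $X_iF_{\sigma(x)}(x)=0$.

The affine function $P\mapsto X_iF_P(x)$ thus vanishes on the zero set of the surjective affine map $P\mapsto\delta_P(\psi(x))\in E$. It factors linearly through that map, which defines $H(x)$ and proves Equation 4. For a fixed $w\perp\mathbf 1$ with $w^\top f(u_0)\ne0$, the formula
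$$(Hv)_i=X_iF_{vw^\top}\big/\,w^\top f(\psi)$$
shows that $H$ is smooth.

Finally, $x_0$ is critical for $F_{P_0}$, so
$$(H(x_0)B)_{ij}=X_jX_iF_{P_0}(x_0)=Q(x_0)[X_j,X_i].$$
This is the Gram matrix of independent vectors. ∎

A linear change of the coordinates $u$ acts on $H(x_0)B$ by congruence. It preserves the span of the features and the degree $J$. We may therefore assume that

$$
G(x):=H(x)B\qquad\text{satisfies}\qquad G(x_0)=I .
$$

### A.3 Commutators

For a skew-symmetric $n\times n$ matrix $K$, define

$$
Z_K=\sum_{i,j}K_{ij}X_jX_i=\tfrac12\sum_{i,j}K_{ij}[X_j,X_i],\qquad R_K=(Z_KG)(x_0).
$$

Then $Z_K$ is a vector field with $Z_K\psi=0$. Its flow changes the parameters and preserves the value they encode.

**Lemma 3.** For every nonzero skew-symmetric $K$, we have $\langle K,R_K\rangle>0$.

*Proof.* If $P\in\mathcal A$ and $\delta_P(u_0)=0$, Equation 4 gives

$$
Z_KF_P=\langle K,H\delta_P'(u_0)\rangle\qquad\text{on the fiber }\{\psi=u_0\}. \tag{5}
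$$

We first show that $Z_K(x_0)\ne0$. Take $P=P_0+BN$, where $N\in\mathbb R^{n\times S}$ annihilates $\mathbf 1$ and $f(u_0)$. Then
$$Z_KF_P(x_0)=\langle K,Nf'(u_0)\rangle.$$
If this vanished for every such $N$, the range of $f'(u_0)K$ would lie in $\operatorname{span}\{\mathbf 1,f(u_0)\}$. This is impossible, because that range has dimension at least two and does not contain $f(u_0)$.

For $P=P_0$, Equation 5 reads $Z_KF_{P_0}=\langle K,G\rangle$ on the fiber. Differentiating along $Z_K$ at the critical point $x_0$ gives

$$
\langle K,R_K\rangle=\nabla^2F_{P_0}(x_0)[Z_K,Z_K]>0.\qquad∎
$$

## B Constraints at a Critical Point

### B.1 A Matrix Lemma

**Lemma 4.** For each nonzero skew-symmetric $m\times m$ matrix $K$, let $R_K$ be a real matrix with $\langle K,R_K\rangle>0$. Let $\mathcal C$ be the space of real symmetric $\Lambda$ such that every $R_K\Lambda$ is symmetric. Then $\dim\mathcal C\le2$. Moreover, $\Lambda\mapsto\Lambda v$ is injective on $\mathcal C$ for some vector $v$.

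*Proof.* Assume $\mathcal C\ne0$. Let $\mathcal W$ be the span of the products $K\Lambda$, with $K$ skew-symmetric and $\Lambda\in\mathcal C$.

**Step 1 (Upper bound on $\dim\mathcal W$).** We have $\langle R_{K_0},K\Lambda\rangle=\langle R_{K_0}\Lambda,K\rangle=0$. Hence $\mathcal W$ contains no nonzero skew-symmetric matrix $K_0$.

This is the only property used below, and it persists when we restrict to the sum of the ranges of the matrices in $\mathcal C$. We may thus assume that these ranges span $\mathbb R^m$. All matrices in $\mathcal W$ are traceless, so

$$
\dim\mathcal W\le m^2-1-\binom m2=\binom{m+1}2-1. \tag{6}
$$

Let $\kappa_j$ be the largest dimension of $\operatorname{span}\{\Lambda v:\Lambda\in\mathcal C,\ v\in T\}$ over $j$-dimensional subspaces $T$. A generic basis $v_1,\dots,v_m$ attains this maximum on the span of each of its subsets. The dimension of a sum of subspaces is submodular, so $\kappa_j$ is concave in $j$. Also, $\kappa_m=m$.

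**Step 2 (The case $\kappa_1=1$).** Take $\Lambda,\Lambda_1\in\mathcal C$ with $\Lambda\ne0$. On a ball where $v^\top\Lambda v\ne0$, we have $\Lambda_1v=\lambda(v)\Lambda v$, where $\lambda(v)=v^\top\Lambda_1v/v^\top\Lambda v$. Then
$$\nabla\lambda=2(\Lambda_1v-\lambda\Lambda v)/v^\top\Lambda v=0.$$
So $\Lambda_1$ is a multiple of $\Lambda$, and both claims follow.

**Step 3 (The case $\kappa_1\ge2$).** The sequence $\kappa_j-j$ is concave, positive at $j=1$, and zero at $j=m$. Thus $\kappa_j\ge j+1$ for $1\le j<m$.

Let $\mathcal W_j\subseteq\mathcal W$ be spanned by the matrices $(v_av_b^\top-v_bv_a^\top)\Lambda$ with $a,b\le j$. Choose $\xi$ orthogonal to $v_1,\dots,v_j$, with $\xi^\top v_{j+1}=1$. Left multiplication by $\xi^\top$ annihilates $\mathcal W_j$. Its image on $\mathcal W_{j+1}$ contains $v_b^\top\Lambda$ for all $b\le j$ and $\Lambda\in\mathcal C$. Therefore $\dim\mathcal W_{j+1}\ge\dim\mathcal W_j+\kappa_j$, and

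$$
\dim\mathcal W\ge\dim\mathcal W_2+\sum_{j=2}^{m-1}(j+1)=\dim\mathcal W_2+\binom{m+1}2-3 .
$$

Equation 6 gives $\dim\mathcal W_2\le2$. This dimension is the rank of $\Lambda\mapsto(\Lambda v_1,\Lambda v_2)$, whose first component already has rank $\kappa_1\ge2$. Hence $\kappa_1=2$, and $\Lambda v_1=0$ implies $\Lambda v_2=0$.

Reordering the basis gives the same implication for every $v_i$. So $\Lambda\mapsto\Lambda v_1$ is injective, and $\dim\mathcal C=2$. ∎

For a subspace $M\subseteq\mathbb R^n$, write $A_M$ for the compression of a matrix $A$ to $M$. Let $\mathcal C_M$ be the space of symmetric operators $\Lambda$ on $M$ such that $(R_K)_M\Lambda$ is symmetric for every skew-symmetric $K$ supported on $M$. By Lemma 3, Lemma 4 applies to $\mathcal C_M$.

### B.2 The Main Lemma

**Lemma 5.** Let $F$ be smooth with $\nabla F(x_0)=0$. Suppose that
$$X_iF=\big(G\,q(\psi)\big)_i,\qquad i=1,\dots,n,$$
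for a real-analytic map $q$ from a neighborhood of $u_0$ to $\mathbb R^n$.

(a) We have $q(u_0)=0$, and $q'(u_0)$ is symmetric.

(b) If the lowest-order Taylor term $p$ of $q$ at $u_0$ has degree at least two, then $p'(y)\in\mathcal C_{\mathbb R^n}$ for every $y\in\mathbb R^n$.

(c) If $\dim\ker q'(u_0)\ge3$, then $q$ vanishes on a nonconstant complex arc centered at $u_0$.

*Proof.* Differentiating the hypothesis gives

$$
X_jX_iF=(Gq')_{ij}+\big((X_jG)q\big)_i . \tag{7}
$$

Since $x_0$ is critical and $G(x_0)=I$, the hypothesis and Equation 7 prove (a).

**Step 1 (Reduction to the kernel).** Let $M=\ker q'(u_0)$. By symmetry, $q'(u_0)$ is invertible on $M^\perp$. The implicit function theorem gives an analytic map
$$\iota(y)=u_0+y+O(|y|^2),\qquad y\in M,$$
such that $\hat q=q\circ\iota$ takes values in $M$. Then $\hat q(0)=0$ and $\hat q'(0)=0$. Extend these maps holomorphically.

Steps 2 and 3 prove the following claim.

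*If $y(t)$ is an arc centered at $0$ and $\hat q'(y(t))=t^\nu\Lambda+O(t^{\nu+1})$, then $\Lambda$ lies in the complexification of $\mathcal C_M$.*

Put $u(t)=\iota(y(t))$. Integrating $\frac{d}{dt}\hat q(y(t))=\hat q'(y(t))\dot y(t)$ gives $q(u(t))=O(t^{\nu+1})$.

**Step 2 (Symmetry at each critical point).** Let $x_1$ be a critical point of $F$ near $x_0$ with $\psi(x_1)=u_0$. Choose coordinates $(u,z)$ with $\psi=u$, so that
$$X_i=\partial_{u_i}+\sum_ab_{ia}\partial_{z_a}.$$

Replace all smooth functions by their Taylor series at $x_1$. The equations
$$\dot z_a=\sum_i b_{ia}(u(t),z(t))\,\dot u_i(t),\qquad z(0)=z(x_1),$$
have a unique solution in formal complex power series. Along this formal curve, $d/dt$ acts as $\sum_i\dot u_iX_i$. We only compare coefficients, so convergence is not needed.

Let $w_a=\partial_{z_a}F$. Differentiating the hypothesis in $z_a$ gives

$$
X_iw_a=-\sum_{a'}(\partial_{z_a}b_{ia'})\,w_{a'}+\big((\partial_{z_a}G)q\big)_i .
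$$

Along the curve this yields $\dot w=A(t)w+O(t^{\nu+1})$ for a matrix power series $A$. Since $w(0)=0$, we get $w=O(t^{\nu+2})$.

Each commutator $[X_j,X_i]$ is a combination of the fields $\partial_{z_a}$, so $[X_j,X_i]F=O(t^{\nu+2})$. By Equation 7, $Gq'$ is symmetric modulo $t^{\nu+1}$. The same holds for

$$
(\iota')^\top Gq'\iota'=t^\nu\,G(x_1)_M\,\Lambda+O(t^{\nu+1}).
$$

Thus $G(x_1)_M\Lambda$ is symmetric.

**Step 3 (A curve of critical points).** Let $K$ be skew-symmetric and supported on $M$. On the fiber $\{\psi=u_0\}$, Equation 7 gives
$$Z_KF=\langle K,Gq'(u_0)\rangle=0.$$

The flow of $Z_K$ therefore preserves the restriction of $F$ to the fiber. It carries $x_0$ to critical points $x_\tau$ of that restriction. The derivatives $X_iF$ vanish on the fiber, so each $x_\tau$ is a critical point of $F$ itself.

By Step 2, $G(x_\tau)_M\Lambda$ is symmetric for all small real $\tau$. Its value at $\tau=0$ is $\Lambda$, and its derivative there is $(R_K)_M\Lambda$. Taking real and imaginary parts proves the claim.

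**Step 4 (Conclusion).** For (b), we have $M=\mathbb R^n$. Apply the claim to the arc $t\mapsto ty$.

For (c), let $\Pi$ be a linear projection of the operators on $M$ onto $\mathcal C_M$, extended complex linearly. By Lemma 4, the condition $\Pi\hat q'(y)=0$ consists of at most two holomorphic equations. By (F1) and (F2), it holds on a nonconstant arc $y(t)$ centered at $0$.

If $\hat q'(y(t))$ had a nonzero leading coefficient $\Lambda$, the claim would give $\Lambda=\Pi\Lambda=0$. Hence $\hat q'(y(t))$ vanishes identically. So does $\hat q(y(t))$, and $\iota(y(t))$ is the required arc. ∎

## C Proofs of the Lower Bounds

Define

$$
L=\{N\in\mathbb R^{n\times S}:\ N\mathbf 1=0,\ \ \nabla F_{BN}(x_0)=0\}.
$$

The gradient condition consists of $d$ linear equations, so

$$
d\ge n(S-1)-\dim L. \tag{8}
$$

For $N\in L$ we have $BN\in\mathcal D$. By Equation 4, Lemma 5 applies to $F_{BN}$ with $q=Nf$.

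### C.1 Proof of Theorem 1

The vectors $e^{-\varphi u}$ span $\mathbb R^S$ as $u$ ranges over any nonempty open set, because their derivatives do. Since $k<S$ and $u(\mathcal O)$ is open, we may choose $P_0$ with $e^{-\varphi u_0}\notin\operatorname{range}\Phi$. Then

$$
\mathbf 1,\ f(u_0),\ \partial_1f(u_0),\ \dots,\ \partial_nf(u_0)\quad\text{are independent.} \tag{9}
$$

Consider the maps $Nf$, with $N\in L$, that vanish to order at least $j$ at $u_0$. Let $\mathcal G_j$ be the space of their Taylor terms of degree $j$. For $N\ne0$, the order of vanishing is at most $J$. Hence

$$
\dim L=\sum_{j=0}^J\dim\mathcal G_j .
$$

Lemma 5(a) gives $\mathcal G_0=0$ and $\dim\mathcal G_1\le\binom{n+1}2=\binom k2$. We bound the other terms in two ways.

**First bound.** For $j\ge1$, let $\mathcal C^{(j)}$ be the space of homogeneous polynomial maps $p:\mathbb R^n\to\mathbb R^n$ of degree $j$ whose Jacobian takes values in $\mathcal C_{\mathbb R^n}$. For $j\ge2$, Lemma 5(b) gives $\mathcal G_j\subseteq\mathcal C^{(j)}$.

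Take $v$ from Lemma 4. For $j\ge2$, the directional derivative $\partial_v$ maps $\mathcal C^{(j)}$ into $\mathcal C^{(j-1)}$. It is injective, because $p'(y)v=0$ forces $p'(y)=0$. Thus
$$\dim\mathcal G_j\le\dim\mathcal C^{(1)}=\dim\mathcal C_{\mathbb R^n}\le2 .$$
The terms with $j\ge2$ sum to at most $2(J-1)$.

**Second bound.** Apply the same filtration to the scalar functions $w^\top f$ with $w\perp\mathbf 1$. Let $h_j$ be the dimension of the resulting space of forms of degree $j$. Then $\sum_jh_j=S-1$, and Equation 9 gives $h_0+h_1=k$.

We claim that $\dim\mathcal G_j\le h_j$ for $j\ge2$. This is immediate if $h_j=0$, and it follows from the first bound if $h_j\ge2$.

If $h_j=1$, every $p\in\mathcal G_j$ has the form $p(y)=\chi(y)\,b$, with one fixed nonzero form $\chi$ and a vector $b$. Symmetry of $p'(y)=b\,\nabla\chi(y)^\top$ makes $b$ parallel to $\nabla\chi(y)$ wherever that gradient is nonzero. So $\dim\mathcal G_j\le1$, which proves the claim. The terms with $j\ge2$ therefore sum to at most $S-k-1$.

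Equation 8 now gives the first inequality of the theorem. The second follows from $k\ge3$ and the identity

$$
\tfrac12(k-1)(S-1)=\binom k2+\tfrac{k-1}2(S-k-1).\qquad∎
$$

### C.2 Complex Solutions of the Bellman Equation

The contraction argument does not apply to signed matrices or complex values. The next lemma replaces it.

**Lemma 6.** Let $P$ be any real $S\times S$ matrix. Every arc $V(t)\in\mathbb C^S$ satisfying $Pe^{V}=e^{(V-\beta r)/\gamma}$ is constant.

*Proof.* Suppose that $y(t)=e^{V(t)}$ is nonconstant. It lies in

$$
\Omega=\{y\in\mathbb C^S:\ y_s\ne0\text{ and }(Py)_s\ne0\text{ for all }s\}.
$$

Let $\Gamma$ be its Zariski closure in $\Omega$. This variety is irreducible, since holomorphic functions on a disc form an integral domain. Consider the local branches of

$$
\Theta(y)=\log(Py)-\gamma^{-1}\log y .
$$

The differential $d\Theta$ is single-valued and has rational entries, for every value of $\gamma$. It annihilates $\dot y(t)$.

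**The fibers have positive dimension.** The smooth points of $\Gamma$ at which $d\Theta$ is injective on the tangent space form a Zariski open set. If this set were nonempty, it would contain $y(t)$ for all $t$ outside a discrete set. This contradicts $d\Theta(\dot y)=0$.

So $\Theta|_\Gamma$ has rank less than $\dim\Gamma$ at all smooth points. By the constant rank theorem, its fibers have positive dimension on a dense subset of $\Gamma$. By (F3), this holds at every point of $\Gamma$.

**A maximum principle.** Let

$$
Y=\{y\in\Gamma:\ |(Py)_s|=e^{-\beta r(s)/\gamma}|y_s|^{1/\gamma}\text{ for all }s\}.
$$

This set contains $y(0)$, and it is bounded because $1/\gamma>1$. Any limit point of $Y$ outside $Y$ has a zero coordinate. Hence
$$\chi(y)=\sum_s\big(\log|y_s|+|y_s|^2\big)$$
attains its maximum over $Y$ at some point $y^*$.

The set $Y$ is a level set of $\operatorname{Re}\Theta$ on $\Gamma$, so it contains the local fiber of $\Theta|_\Gamma$ through $y^*$. By (F2), it contains a nonconstant arc centered at $y^*$.

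On this arc, each $\log|y_s|$ is harmonic. The mean of $\sum_s|y_s|^2$ over a small circle strictly exceeds its value at the center. The same is then true of $\chi$, contradicting maximality. ∎

### C.3 Proof of Theorem 2

Here $n=S-1$, the map $B:\mathbb R^n\to E$ is invertible, and $f(u_0),\partial_1f(u_0),\dots,\partial_nf(u_0)$ is a basis of $\mathbb R^S$.

**Step 1 (Symmetric matrices).** For $N\in L$, Lemma 5(a) shows that $Nf(u_0)=0$ and that $\Lambda_N=Nf'(u_0)$ is symmetric. The map $N\mapsto\Lambda_N$ is therefore injective on $L$.

Write $\mathbf 1=\alpha f(u_0)+f'(u_0)a$. Since $f(u_0)$ is nonconstant, $a\ne0$. The identity $N\mathbf 1=0$ gives $\Lambda_Na=0$. We may thus regard $L$ as a space of symmetric operators on $a^\perp$, which has dimension $m=S-2$.

**Step 2 (Small kernels).** Let $N\in L$ and $P=P_0+BN$. Lemma 5 applies to $F_P$ with $q=B^{-1}\delta_P$, and $q'(u_0)=I+\Lambda_N$.

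If this matrix had a kernel of dimension at least three, Lemma 5(c) would give a nonconstant arc $u(t)$ of zeros of $\delta_P$. By Equation 3, the nonconstant arc $V(u(t))$ would contradict Lemma 6. Hence every operator in $I+L$ has rank at least $m-2$ on $a^\perp$.

**Step 3 (Rank reduction).** Among the positive semidefinite operators in $I+L$, choose $\Sigma$ with the least rank $\rho$. No nonzero $\Lambda\in L$ is supported on the range of $\Sigma$. Otherwise, moving from $\Sigma$ along $\Lambda$ or $-\Lambda$ would reach a positive semidefinite operator of smaller rank.

The symmetric operators supported on that range form a space of dimension $\binom{\rho+1}2$. Since $\rho\ge m-2$,

$$
\dim L\le\binom{m+1}2-\binom{\rho+1}2\le\binom{m+1}2-\binom{m-1}2=2S-5 .
$$

Equation 8 completes the proof. ∎

## D Constructions and Corollaries

*Proof of Proposition 1.* Let $n=k-1$ and $W\in\mathbb R^{n\times S}$. Form the $n\times S$ matrix whose column $s'$ is $W_{\cdot s}/\mu(s)$ and whose other columns are zero. Let $T(s,s')$ consist of its first $S-1$ columns.

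The loss $\frac12\|x-T(s,s')\|^2$ has $n(S-1)$ parameters. Its expectation is minimized by the first $S-1$ columns of $WP$. These determine $WP$, because $WP\mathbf 1=W\mathbf 1$.

(a) Put $u_0=u(P_0)$. By Lemma 1, whose proof applies to every $n$, we can choose $W$ so that $W\delta_{P_0}'(u_0)$ is invertible. For $A$ near $WP_0$, the equation $Af(u)=Wg(u)$ then has exactly one solution near $u_0$. When $A=WP$ and $P\in\mathcal R$ is near $P_0$, this solution is $u(P)$. The read-out returns $V(u)/\beta$.

(b) Take $W=\varphi^\top\operatorname{diag}(\mu)$. Together with $\mu^\top P=\mu^\top$, the minimizer determines $\Phi^\top\operatorname{diag}(\mu)P$. If $k=S$, it determines $P$.

Otherwise, suppose that $P_1,P_2\in\mathcal R$ have the same minimizer. Put $V_i=\beta U_{P_i}$ and $\Delta=V_1-V_2\in\operatorname{range}\Phi$. In the inner product of $L^2(\mu)$,

$$
\big\langle\Delta,\ P_1(e^{V_1}-e^{V_2})\big\rangle_\mu=\big\langle\Delta,\ e^{(V_1-\beta r)/\gamma}-e^{(V_2-\beta r)/\gamma}\big\rangle_\mu .
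$$

Let $v_-$ and $v_+$ be the least and greatest entries of $\beta r/(1-\gamma)$. Both $V_i$ and $(V_i-\beta r)/\gamma=\log(P_ie^{V_i})$ have entries in $[v_-,v_+]$.

Stationarity makes $P_1$ nonexpansive on $L^2(\mu)$, so the left side is at most $e^{v_+}\|\Delta\|_\mu^2$. The right side is at least $\gamma^{-1}e^{v_-}\|\Delta\|_\mu^2$. The condition on $\beta$ says that $\gamma e^{v_+-v_-}<1$, so $\Delta=0$. The minimizer therefore determines the value.

(c) Use the loss $\frac12\|x-\varphi(s)\varphi(s')^\top\|^2$. Its minimizer and $\mu$ determine the matrix
$$A=\Phi^\top\operatorname{diag}(\mu)(I-\gamma P)\Phi.$$
This matrix is invertible because $\theta^\top A\theta\ge(1-\gamma)\|\Phi\theta\|_\mu^2$. The weights of $U_P$ solve $A\theta=\Phi^\top\operatorname{diag}(\mu)\,r$. ∎

*Proof of Corollary 1.* The minimizer is unique and continuous in $P$. The set of chains with $\Psi(x(P))=U_P$ is therefore closed. Suppose that it has nonempty interior.

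Choose a chain in that interior with the fewest active ball constraints. The active set is then constant near this chain. Restrict the loss to the product of the active spheres and the remaining open balls.

The minimizer is a critical point of this restriction. Its Hessian there is the restriction of $\nabla^2F_P$ plus nonnegative multiples of the identity on the active blocks, so it is positive definite. A chart of this product gives an exact critic with at most $d<d^*$ parameters, which is a contradiction. ∎

*Proof of Corollary 2.* For each $S>k$, choose $S$ states whose feature vectors are distinct and affinely span $\mathbb R^{k-1}$. Let $\mu$ be uniform on them. The reward is nonconstant on these states and lies in the span of the features, so Assumption 1 holds. Theorem 1 gives $d\ge S-1$. Since $S$ is arbitrary, $d$ cannot be finite. ∎
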